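# On weak ε-approximations for half-spaces with respect to convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite family $\mathcal C$ of compact convex sets and a halfspace $h$, let $r(h,\mathcal C)$ be the fraction of the sets that lie inside $h$. Grelier, Ilchi, Miltzow and Smorodinsky showed that the corresponding hypergraph has unbounded VC-dimension already in the plane. In general, therefore, no small subfamily estimates $r(\cdot,\mathcal C)$. We prove that in the plane a small family of *new* convex sets always does. There is a family $\mathcal D$ of size polynomial in $1/\varepsilon$ with $|r(h,\mathcal C)-r(h,\mathcal D)|\le\varepsilon$ for every halfplane $h$. The bound is independent of the number, the shapes and the intersections of the sets. As a consequence, the normalized depth function of any finite family of planar convex sets is uniformly within $\varepsilon$ of that of $\mathrm{poly}(1/\varepsilon)$ convex sets. In contrast, for $d\ge4$ and $\varepsilon<1/8$, families in $\mathbb R^d$ have no such approximations of bounded size, even with arbitrary real weights. The case $d=3$ remains open.

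## 1 Introduction

A central use of the VC-dimension is to replace a large family of objects by a small one that answers every counting query approximately. Grelier et al. (2021) studied this for objects that are convex sets, where a query counts the sets contained in a halfspace. They proved that pairwise disjoint convex sets in the plane have VC-dimension at most 3, and deduced that $O(1/\varepsilon^2)$ of the sets suffice for error $\varepsilon$. They also constructed arbitrarily large shattered families of intersecting convex sets in the plane, so sampling fails for general convex sets.

We show that the conclusion of the sampling theorem nevertheless holds for all planar convex sets, provided that the small family need not be a subfamily.

### Preliminaries and Previous Work

Families are finite and may have repeated members. Halfspaces are closed, compact sets are non-empty, $0<\varepsilon\le 1/2$, and all implied constants are absolute. We write $r(h,\mathcal C)$ for the fraction of the members of $\mathcal C$ that are contained in $h$.

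**Definition 1 (weak $\varepsilon$-approximation).** Let $\mathcal C$ be a family of compact convex sets in $\mathbb R^d$. A family $\mathcal D$ of compact convex sets is a *weak $\varepsilon$-approximation* of $\mathcal C$ if $|r(h,\mathcal C)-r(h,\mathcal D)|\le\varepsilon$ for every halfspace $h$.

A family is *shattered* if each of its subfamilies consists of exactly the members contained in some halfspace. A subfamily that approximates a shattered family must keep a $(1-\varepsilon)$-fraction of it. For polygons with at most $v$ vertices the VC-dimension is $O(\log v)$ (Sabato and Tishby, 2012), which gives samples of size $O(\varepsilon^{-2}\log v)$. The coresets of Huang et al. (2016) approximate the distribution of the directional width of stochastic point sets, but they also allow an error in the width. We know of no earlier bound for arbitrary planar convex sets that depends on $\varepsilon$ alone.

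### Weak nets and weak approximations

New objects are known to help when the objects are points and the ranges are convex sets. In that setting weak $\varepsilon$-nets of bounded size exist (Alon et al., 1992), and so do one-sided weak approximations, but two-sided ones do not (Bukh and Nivasch, 2017). For lines and convex ranges in $\mathbb R^3$, even weak nets do not exist (Cheong et al., 2022). Our approximations are two-sided.

We use the following two results.

**Theorem 1 (Li et al., 2001).** Every finite hypergraph $(V,\mathcal E)$ of VC-dimension at most $D$, where $D\ge1$, has a multiset $V'$ of $O(D/\gamma^2)$ vertices with $\bigl||e|/|V|-|e\cap V'|/|V'|\bigr|\le\gamma$ for all $e\in\mathcal E$.

**Theorem 2 (Matoušek, 1992).** Let $k\ge2$. Any $n\ge2k^2$ points in the plane can be partitioned into $O(k^2)$ classes of size $O(n/k^2)$ so that, for every line, only $O(k)$ classes have points strictly on both sides of it.

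### Results

**Theorem 3.** Every family of compact convex sets in the plane has a weak $\varepsilon$-approximation of size $O(\varepsilon^{-73})$.

We have not optimized the exponent. The theorem bounds the number of sets and not their complexity. This is unavoidable, since a family with a single member can be recovered from any approximation with $\varepsilon<1/2$.

**Theorem 4.** For every $d\ge4$ and every $m$ there is a family $\mathcal C$ of polytopes in $\mathbb R^d$ with the following property. For every family $\mathcal D$ of at most $m$ sets there are halfspaces $h'\subset h$ that contain the same members of $\mathcal D$, although
$$r(h,\mathcal C)-r(h',\mathcal C)\ge 1/4.$$
For $d\ge5$ the polytopes can be chosen pairwise disjoint.

So for $d\ge4$, any estimate of $r(h,\mathcal C)$ that depends only on which members of $\mathcal D$ lie in $h$ has error at least $1/8$ for some $h$.

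### Applications

The *relative depth* of a point in a family is the fraction of the members that contain it.

**Corollary 1.** For every family $\mathcal C$ of convex sets in the plane there is a family $\mathcal D$ of $O(\varepsilon^{-75})$ convex sets, possibly empty, such that the relative depths of every point in $\mathcal C$ and in $\mathcal D$ differ by at most $\varepsilon$.

It follows that fractional convex covers in the plane can be rounded with no dependence on the complexity of the region.

**Corollary 2.** Let $A\subseteq B\subseteq\mathbb R^2$. Suppose that every point of $A$ has relative depth at least $\varepsilon$ in some fixed family of convex subsets of $B$. Then $A$ can be covered by $2^{\mathrm{poly}(1/\varepsilon)}$ convex subsets of $B$.

*Proof.* Apply Corollary 1 with $\varepsilon/3$, and take all intersections of more than $\varepsilon|\mathcal D|/3$ members of $\mathcal D$. ∎

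### Structure

Section 2 proves Theorem 4. Section 3 states a version of Theorem 3 for convex functions and reduces it to a rerouting lemma, which is proved in Section 4. Section 5 deduces Theorem 3 and Corollary 1.

## 2 Convex sets in higher dimensions

The construction uses the edges of a cyclic polytope, a standard source of counterexamples on convex covers (see Kojman et al., 1990). It also uses the Ramsey argument behind the shift graphs of Erdős and Hajnal.

*Proof of Theorem 4.* First let $d=4$. For $x\in\mathbb R^4$ put $h_x=\{y:\langle x,y\rangle\le1\}$. Choose $N$ so that every colouring of the pairs of $[N]$ with $2^m$ colours has a monochromatic set of six elements.

Let $v_t=(t,t^2,t^3,t^4)$, so that $v_0=0$. Affine functions $\Phi$ on $\mathbb R^4$ correspond bijectively to polynomials $\Phi(v_t)$ of degree at most four. For $1\le i<j\le N$ define $\Phi_{ij}$ by
$$\Phi_{ij}(v_t)=\frac{t-i}{j-i}-(N+1)(t-i)^2(t-j)^2 .$$
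Its value is $0$ at $v_i$, it is $1$ at $v_j$, and it is at most $-1$ at the other points among $v_0,\dots,v_N$. Since $\Phi_{ij}(0)<0$, there is a point $y_{ij}$ such that $y_{ij}\in h_x$ if and only if $\Phi_{ij}(x)\le0$.

For a small $\theta_{ij}>0$ let $w_{ij}=(1-\theta_{ij})v_i+\theta_{ij}v_j$. Let $a_{ij}$ be the zero of $\Phi_{ij}$ on the segment from $0$ to $w_{ij}$, and let $b_{ij}$ be the midpoint of $a_{ij}$ and $w_{ij}$. Then $h_{b_{ij}}\subset h_{a_{ij}}$ and $\Phi_{ij}(b_{ij})>0$. Moreover, $a_{ij}\to v_i$ as $\theta_{ij}\to0$. We choose the numbers $\theta_{ij}$ so that:

(a) $\Phi_{i'j'}(a_{ij})\le0$ whenever $j'\ne i$;

(b) $b_{ij}\in\operatorname{conv}\{0,a_{pl},a_{il},a_{ql},a_{jl},a_{sl}\}$ whenever $p<i<q<j<s<l$.

Condition (a) holds with equality if $(i',j')=(i,j)$. If $i'=i$ and $j'\neq j$, it holds because $\Phi_{ij'}\le0$ at $0$, $v_i$ and $v_j$. Otherwise $\Phi_{i'j'}(v_i)\le-1$, and it holds for all small $\theta_{ij}$.

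For (b), we claim that $b_{ij}$ is an interior point of $\operatorname{conv}\{0,v_p,v_i,v_q,v_j,v_s\}$. Otherwise some non-zero affine function is non-negative at these six points and vanishes at $b_{ij}$. Since $b_{ij}$ is in the relative interior of the triangle $0v_iv_j$, the polynomial of this function is $t(t-i)(t-j)\mu(t)$ with $\deg\mu\le1$. Then $\mu(p)\ge0$, $\mu(q)\le0$ and $\mu(s)\ge0$. This forces $\mu=0$, a contradiction. Hence (b) holds if we choose the numbers $\theta$ sufficiently small, in increasing order of their second index.

Let $\mathcal C$ consist of the $2^N$ polytopes
$$C_S=\operatorname{conv}\bigl(\{0\}\cup\{y_{ij}: i<j,\ i\in S,\ j\notin S\}\bigr),\qquad S\subseteq[N].$$
If $i<j$, $i\in S$ and $j\notin S$, then $C_S\subseteq h_{a_{ij}}$ by (a), whereas $y_{ij}\in C_S\setminus h_{b_{ij}}$. Thus $r(h_{a_{ij}},\mathcal C)-r(h_{b_{ij}},\mathcal C)\ge1/4$ for all $i<j$.

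Given $\mathcal D$, colour each pair $i<j$ by the set of members of $\mathcal D$ contained in $h_{a_{ij}}$. Take a monochromatic set $p<i<q<j<s<l$. Suppose that $D\in\mathcal D$ lies in $h_{a_{ij}}$. Then the convex set $\{x:D\subseteq h_x\}$ contains the six points in (b), so $D\subseteq h_{b_{ij}}$. The halfspaces $h=h_{a_{ij}}$ and $h'=h_{b_{ij}}$ are therefore as required.

For $d\ge5$, place the polytopes in distinct parallel 4-flats, as in the lifting of Grelier et al. (2021), and apply the argument to the projections of the members of $\mathcal D$. ∎

## 3 Convex functions

A *curve* is a convex piecewise linear function on $[0,1]$, which we identify with its graph. For a family $F$ of curves, $F(x,y)$ denotes the fraction of the curves with $f(x)\le y$.

**Lemma 1.** Let $F$ be a family of curves, let $Q\subset(0,1)\times\mathbb R$ be finite, and let $k\ge2$ be an integer. There is a family $F'$ of $O(k^{70})$ curves with $|F(q)-F'(q)|=O(1/k)$ for all $q\in Q$.

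The proof has three parts. We first find a few curves, called *highways*, with only a small fraction of $F$ between neighbouring ones. Next we modify each curve so that it regularly runs along a highway. We then cut the curves at these places and assemble a few new curves from selected pieces.

Let $X$ be the set of abscissae of $Q$. We say that $F$ is in *general position* if no three curves share a point, and if at each $x\in X$ the curves have distinct values and no breakpoints. The next proof forms convex chains by Dilworth's theorem, a device also used for convex covers of polygons (Browne et al., 2023).

**Lemma 2 (Highways).** Let $F$ consist of $n$ curves in general position, where $n\ge2k$ is a multiple of $k$. There is a set $G$ of fewer than $2k^3$ curves with the following property. For each $x\in X$, every open interval that avoids $\{g(x):g\in G\}$ contains $f(x)$ for fewer than $2n/k$ curves $f\in F$.

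*Proof.* Let $\lambda_j(x)$ be the $(jn/k)$-th smallest of the values $f(x)$. Fix $1\le j<k$, and put $\alpha=\lambda_j$ and $\beta=\lambda_{j+1}$. It suffices to find at most $2k^2$ curves such that at each $x\in X$ one of them takes a value in $[\alpha(x),\beta(x)]$.

The functions $\alpha$ and $\beta$ are continuous and piecewise linear, and $\alpha<\beta$ by general position. For all $a,w\in[0,1]$, counting gives
$$|\{f\in F: f(a)\le\beta(a),\ f(w)\ge\alpha(w)\}|\ge n/k. \tag{1}$$

A *chord* is a linear function $\ell$ together with an interval $[a,b]$, where $a<b$, such that $\ell(a)=\beta(a)$, $\ell(b)=\beta(b)$, and $\alpha\le\ell\le\beta$ on $[a,b]$. For each $x\in X$ choose a chord with $a<x<b$ that minimizes $\ell(x)$. There is one with $\ell(x)=\beta(x)$, because $\beta$ is linear near $x$. If the infimum is smaller, it is attained by compactness.

Consider a chosen chord, and suppose that $\ell(z)>\beta(z)$ for some $z>b$. We claim that $\ell(w)\le\alpha(w)$ for some $w\in(a,z)$. Otherwise $\ell>\alpha$ on $[a,z]$. Decrease the slope of $\ell$ slightly, keeping $\ell(a)$ fixed. The new line is above $\alpha$ on $[a,z]$, strictly below $\beta$ on $(a,b]$, and above $\beta$ at $z$. Up to its first return to $\beta$, it is a chord that is lower at $x$. This contradiction proves the claim.

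Let $w$ be the first point after $a$ with $\ell(w)\le\alpha(w)$, and let $S^+$ be the set in (1). If there is no such point, let $S^+=\{f:f(a)\le\beta(a)\}$. In the first case each $f\in S^+$ has $f(a)\le\ell(a)$ and $f(w)\ge\ell(w)$, so $f\ge\ell$ on $[w,1]$. In both cases:

- $|S^+|\ge n/k$, and $f(a)\le\beta(a)$ for all $f\in S^+$;
- if $z>b$ and $\ell(z)>\beta(z)$, then $f(z)>\beta(z)$ for all $f\in S^+$.

Define $S^-$ symmetrically, with left and right exchanged.

Take a minimal collection of chosen chords whose intervals cover $X$. By minimality it splits into two collections, each with pairwise disjoint intervals. Within one of them, let $c=(\ell,[a,b])$ and $c'=(\ell',[a',b'])$ satisfy $b<a'$. Put $c\prec c'$ if $\ell(a')\le\beta(a')$ and $\ell'(b)\le\beta(b)$. This says that $c$, the segment joining $c$ to $c'$, and $c'$ form a convex polygonal line. Hence $\prec$ is transitive, and all chords of a chain lie on one curve.

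If $c$ and $c'$ are incomparable, then their sets $S^+$ are disjoint or their sets $S^-$ are disjoint. So the sets $S^+\times S^-\subseteq F\times F$ of an antichain are pairwise disjoint. Each has at least $n^2/k^2$ elements, so antichains have size at most $k^2$. By Dilworth's theorem, $k^2$ chains cover each of the two collections. ∎

**Definition 2 (tame curve).** Let $G$ be a set of $M$ highways, one of which is called $g_0$. A curve $f$ is *tame* if all its breakpoints lie on highways, and it comes with finitely many disjoint closed intervals of positive length, called *rests*, such that:

- on each rest, $f$ coincides with a specified highway;
- the first rest contains $0$, the last contains $1$, and the highway of both is $g_0$;
- $f$ has at most $7kM$ linear pieces between any two consecutive rests.

**Lemma 3 (Rerouting).** Let $M\le2k^3$, let $F$ be a family of tame curves, and let $X\subset(0,1)$ be finite. There is a family $F'$ of $O(k^{70})$ curves such that, for all $x\in X$ and $g\in G$, the fractions of curves with $f(x)<g(x)$ in $F$ and in $F'$ differ by $O(1/k)$.

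We prove Lemma 3 in the next section.

*Proof of Lemma 1.* Repeat each curve $2k$ times, and let $n$ be the new size of $F$. Lower all curves slightly so that they avoid $Q$. Small generic translations, with the end pieces extended as needed, then put $F$ in general position. None of this changes $F(q)$ for $q\in Q$.

Take $G$ from Lemma 2. Add a highway $g_0$ that is below all curves of $F$ at the points of $X$ and above all of them near $0$ and $1$. Then $M=|G|\le2k^3$. Replace each $f$ by $\max(f,g_0)$, which does not change it on $X$.

*Lifting.* Let $f^+$ be the lower convex hull of
$$\{(x,g(x)):x\in[0,1],\ g\in G,\ g(x)\ge f(x)\}.$$
It is a curve with all its breakpoints on highways, and it equals $g_0$ near $0$ and $1$. We have $f\le f^+$, and $f^+(x)\le g(x)$ whenever $f(x)\le g(x)$. So if $f(x)\le y<f^+(x)$, then $[f(x),y]$ contains no value $g(x)$. By Lemma 2, replacing every $f$ by $f^+$ changes $F(x,y)$ by at most $2/k$, for all $x\in X$ and all $y$.

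*Detours.* Split the breakpoints of $f^+$ into consecutive groups of $3M+1$, with one incomplete group at the end. Each complete group has four breakpoints on a common highway $g$, say at $x_1<x_2<x_3<x_4$. The *detour* of the group replaces $f^+$ by a segment on $[x_1,x_2]$, by $g$ on $[x_2,x_3]$, and by a segment on $[x_3,x_4]$. Each segment joins two points that lie on both $f^+$ and $g$, so the result is convex.

We now use the shifting technique of Hochbaum and Maass (1985). For $1\le i\le k$, let $f_i$ be obtained by making the detours in the complete groups whose index is $i$ modulo $k$. Its rests are the intervals $[x_2,x_3]$ and two short intervals at $0$ and $1$. Between consecutive rests it has at most $(k+1)(3M+1)+1\le7kM$ pieces, so it is tame. At any abscissa, at most one $f_i$ differs from $f^+$.

Let $\tilde F$ consist of all the curves $f_i$. For $x\in X$ and all $y$ we have
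$$|\tilde F(x,y)-F(x,y)|\le3/k. \tag{2}$$

Apply Lemma 3 to $\tilde F$ to obtain $F'$. For $q=(x,y)\in Q$, let $y^-\le y<y^+$ be the nearest highway values at $x$, allowing $\pm\infty$. By Lemma 2 and (2), the fraction of curves of $\tilde F$ with value in $[y^-,y^+)$ is at most $2/k+1/n+6/k$. For each of $\tilde F$ and $F'$, the value at $q$ lies between the fraction of curves strictly below $y^-$ and the fraction strictly below $y^+$. Hence $|\tilde F(q)-F'(q)|=O(1/k)$, and (2) completes the proof. ∎

## 4 Rerouting

In this section $F$ consists of $n$ tame curves. Put
$$\delta=\frac1{kM},\qquad \eta=\frac{\delta}{M^2}.$$
By repeating the curves, we may assume that $\eta n$ is an integer.

Choose a finite set $Z\subset[0,1]$ that contains $0$, $1$, $X$, the ends of all rests, and the abscissae of all breakpoints of $F\cup G$. The open intervals between consecutive points of $Z$ are called *cells*. We enlarge $Z$ so that over each cell any two curves of $F\cup G$ either coincide or are disjoint.

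### Schedules

A *trip* from a highway $g$ to a highway $g'$ consists of two midpoints of cells $s<t$ and a curve $\psi$ with breakpoints over $Z$, such that $\psi=g$ on $[0,s]$ and $\psi=g'$ on $[t,1]$. It *starts* at $s$, *ends* at $t$, and is *active* at $x\in Z$ if $s<x<t$.

A *schedule* is a finite set of trips with non-negative weights $w$. Equal trips are merged by adding their weights. For $g\in G$ and $x\in Z$ define
$$\rho_g(x)=[g=g_0]+w(\text{trips to $g$ with }t<x)-w(\text{trips from $g$ with }s<x),$$
$$\kappa_g(x)=w(\text{trips active at $x$ with }\psi(x)<g(x)).$$
We call $\rho_g(x)$ the *load* of $g$. It is allowed to be negative. The *distance* between two schedules is the largest difference between corresponding values $\rho_g(x)$ or $\kappa_g(x)$.

The family $F$ defines a schedule $\mathcal S_0$. For each $f\in F$ and each two consecutive rests, it has a trip of weight $1/n$ that follows $f$ from the last cell of the first rest to the first cell of the second. (In $\mathcal S_0$ we keep the trips of different members of $F$ separate.) All loads of $\mathcal S_0$ are non-negative, and the fraction of curves of $F$ with $f(x)<g(x)$ equals
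$$\kappa_g(x)+\sum_{g':\,g'(x)<g(x)}\rho_{g'}(x). \tag{3}$$

**Lemma 4.** There is a schedule within distance $24\delta$ of $\mathcal S_0$ in which at most $W=O(k^8M^{19}\log k)$ trips are active at any point of $Z$.

Trips may have very different lengths, and one trip can overlap arbitrarily many others. We will sample the trips that have enough company of comparable extent, and dismantle the rest. For this we need to understand how a curve passes from one highway to another.

### Steps and blocks

A point $z\in Z$ is a *contact* of $f$ if $f(z)=g(z)$ for some highway $g$. Label each contact with one such highway. Inside a rest, use the highway of that rest.

A *step* of $f$ is the closed interval $[u,v]$ between two consecutive contacts. Its *type* is the pair $(g,g')$ of the labels at $u$ and $v$. Since $f$ is tame, it is linear on each step. By the choice of $Z$, the difference between $f$ and any highway has constant sign, possibly zero, on $(u,v)$.

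A step of type $(g,g')$ is *easy* if $g\le f$ and $g'\le f$ on it, and *hard* otherwise. A step with $g=g'$ is easy by convexity. So every hard step lies between two rests and belongs to one trip of $\mathcal S_0$.

On a linear piece of $f$, the set $\{g\le f\}$ is an interval for each highway $g$. A hard step starts at the right end of such an interval or finishes at the left end of one. Each linear piece therefore has at most $2M$ hard steps, and each trip of $\mathcal S_0$ has at most
$$L=14kM^2$$
hard steps.

For each type, list the hard steps of that type, over all curves, by their left ends. If there are fewer than $3n$, they form one *small block*, whose *span* is $[0,1]$. Otherwise cut the list into consecutive *large blocks* of between $3n$ and $6n$ steps. The *span* of a large block is the smallest interval that contains its steps.

**Lemma 5.** Every point lies in the spans of at most $3M^2$ blocks. For every large block of type $(g,g')$ there is a trip from $g$ to $g'$ that is active only inside the span of the block.

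We fix one such trip and call it the *shuttle* of the block.

*Proof.* Let $[u,v]$ be a hard step of type $(g,g')$, and let $\ell$ be the linear function that its curve follows there. We claim that any curve has at most five steps of this type that start in $[u,v]$.

Call an open interval *separated* if there is a line such that, throughout the interval, a fixed one of $g,g'$ is on or below the line and the other is strictly above it. A curve is on or below a given line on a single interval. So it has at most one step of type $(g,g')$ inside a separated interval.

If exactly one of $g,g'$ is strictly above $\ell$ on $(u,v)$, then $(u,v)$ is separated. If both are, then $g-\ell$ increases strictly from $0$ on $[u,v]$, and $g'-\ell$ decreases strictly to $0$. They agree at a unique point $z$. The line parallel to $\ell$ through $(z,g(z))$ shows that $(u,z)$ and $(z,v)$ are separated.

A step that starts in $[u,v]$ and is not inside one of these separated intervals contains $u$, $v$ or, in the second case, $z$. Since $g\ne g'$, the steps of type $(g,g')$ of one curve are pairwise disjoint. This proves the claim.

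Now consider the first and the last block of a given type whose spans contain $x$, and suppose that they are different. The first has a step $[u,v]$ with $v\ge x$, and the last has a step that starts at or before $x$. All steps of the blocks between them thus start in $[u,v]$. There are at most $5n$ such steps, so at most one block lies between them. This gives at most three blocks of each type.

A large block contains three steps $[u_1,v_1]$, $[u_2,v_2]$, $[u_3,v_3]$ of one curve $f$, listed from left to right. Define $\psi$ to follow $g$ up to $u_1$, a segment up to $u_2$, the curve $f$ up to $v_2$, a segment up to $v_3$, and then $g'$. The first segment joins two common points of $g$ and $f$, and the second joins two common points of $f$ and $g'$. Hence $\psi$ is convex. We let the trip start in the cell just before $u_1$ and end in the cell just after $v_3$. ∎

### Reducing the number of trips

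*Proof of Lemma 4.* In each block, mark the $\eta n$ steps whose trips start first and the $\eta n$ steps whose trips end last. If the block has fewer than $\eta n$ steps, mark them all. A trip of $\mathcal S_0$ is *light* if all its hard steps are marked, and *heavy* otherwise.

*Light trips.* Consider a light trip that follows $f$. To each cell $c$ from its start to its end we assign two highways, $\mathrm{in}(c)$ and $\mathrm{out}(c)$.

- If $c$ lies in an easy step, both are the same highway, a highest one among those on or below $f$ over $c$. In the first and the last cell we take the highway of the rest.
- If $c$ is the first cell of a hard step of type $(g,g')$, then $\mathrm{in}(c)=g$ and $\mathrm{out}(c)=g'$. In the other cells of that step, both are $g'$.

Let $c,c'$ be consecutive cells with common end $z$. Let $\psi$ follow $\mathrm{out}(c)$ up to $z$ and $\mathrm{in}(c')$ from $z$ on. We check that $\psi$ is a curve.

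- If $z$ is interior to a hard step, then $\psi$ is a highway.
- If $z$ is interior to an easy step, then near $z$ the function $\psi$ is the maximum of a fixed set of highways.
- If $z$ is a contact with label $g$, then $\psi\ge g$ near $z$, and both halves of $\psi$ pass through $(z,g(z))$.

In each case $\psi$ is continuous and convex at $z$. It gives a trip that is active only at $z$, which we call a *switch*. Unless $z$ is interior to a hard step, the same highways are strictly above $\psi(z)$ and strictly above $f(z)$.

Replace the light trip by all its switches, together with one copy of the appropriate shuttle for each of its hard steps that lies in a large block. Give each of these trips weight $1/n$.

To bound the effect, imagine that instead of using shuttles we moved weight $1/n$ instantly from $g$ to $g'$ at the midpoint of the first cell of each hard step of type $(g,g')$. The contributions to the loads would then telescope to those of the original trip. Using the shuttle instead of this move, or omitting the move in a small block, has an effect only inside the span of the block. So each hard step changes each of $\rho_g(x)$ and $\kappa_g(x)$ by at most $2/n$, and only when $x$ is in the span of its block. This includes the error of the switches interior to the step.

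Each block has at most $2\eta n$ marked steps. By Lemma 5, replacing all light trips moves the schedule by at most $3M^2\cdot2\eta n\cdot2/n=12\delta$. At each point of $Z$, at most $M^2$ distinct switches and $3M^2$ shuttles are active.

*Heavy trips.* Attach each heavy trip to the block of one of its unmarked hard steps. The trips attached to a block have total weight at most $6$. Call a block *alive* at $x\in Z$ if $x$ lies between the first start and the last end of its attached trips. We claim that at most
$$A=3M^2+L/\eta=O(k^2M^5)$$
blocks are alive at $x$.

At most $3M^2$ blocks have $x$ in their span. Consider a block that is alive at $x$ and whose span is to the left of $x$. Some trip with an unmarked step in this block ends after $x$. Hence $\eta n$ marked steps of the block belong to trips that end after $x$. These trips start before $x$, so they are active at $x$. The case of a span to the right of $x$ is symmetric. At most $n$ trips of $\mathcal S_0$ are active at $x$, and they have at most $nL$ hard steps in total. The claim follows.

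Split the trips attached to each block into at most $M^2$ classes, according to their initial and final highways. On each class, consider the hypergraph with hyperedges
$$\{s<x\},\qquad\{t<x\},\qquad\{s<x<t,\ \psi(x)<g(x)\},\qquad x\in Z,\ g\in G.$$
A trip has $O(kM)$ linear pieces on $[s,t]$, and on each piece $\{\psi\ge g\}$ is an interval. So for fixed $g$, its membership in these hyperedges changes $O(kM)$ times as $x$ increases. Any $p$ trips therefore carry $O(kM^2p)$ distinct traces, and the VC-dimension is $O(\log k)$.

Apply Theorem 1 with $\gamma=\delta/A$, and distribute the total weight of each class evenly over its sample. If a block is not alive at $x$, then either none of its trips has started or all of them have ended, so its contribution at $x$ is unchanged. The other blocks have total weight at most $6A$. They change each of $\rho_g(x)$ and $\kappa_g(x)$ by at most $2\gamma\cdot6A=12\delta$.

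The number of trips now active at any point is at most
$$4M^2+AM^2\cdot O(\gamma^{-2}\log k)=O(k^8M^{19}\log k).\qquad∎$$

*Proof of Lemma 3.* Take the schedule from Lemma 4 and put $m=\lceil(2M+W)/\delta\rceil$. Then $m=O(k^9M^{20}\log k)=O(k^{70})$.

For each ordered pair $(g,g')$, list the trips from $g$ to $g'$ by their starts. Round all partial sums of their weights down to multiples of $1/m$, and take the differences as the new weights. Each weight changes by less than $1/m$. So does the total weight of the trips in the list that have started before $x$. The trips that have ended are those that have started and are not active. Consequently each load changes by at most $(2M+W)/m\le\delta$, and each $\kappa_g(x)$ by at most $W/m\le\delta$.

The rounded schedule is within $25\delta$ of $\mathcal S_0$. In particular, its loads are at least $-25\delta$.

At abscissa $0$, place $\lceil25\delta m\rceil$ particles on every highway and $m$ further particles on $g_0$. Move them to the right along their highways. At the midpoint of each cell, first let the particles whose trips end there join their new highways. Then send $mw$ particles along each trip of weight $w$ that starts there. There are always enough particles, because the number left on $g$ at the next point $x\in Z$ is $m\rho_g(x)+\lceil25\delta m\rceil\ge0$.

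The path of a particle is linear over each cell, and around each point of $Z$ it follows one highway or one trip. It is therefore a curve. Let $F'$ be the family of these paths. It has $m(1+O(M\delta))$ members. The number of them strictly below $g(x)$ at $x$ is $m$ times the expression (3) for the rounded schedule, up to $O(M\delta m)$. This expression is within $25(M+1)\delta$ of its value for $\mathcal S_0$. Since $M\delta=1/k$, the lemma follows. ∎

## 5 Convex sets in the plane

The boundary of a convex set is a closed curve, but a particle of Section 4 need not finish where it started. We avoid this problem by giving many sets a common lowest point.

We also use a simple rounding fact. A family of $N$ sets with non-negative weights of sum $1$ can be replaced by an unweighted family of any size $m\ge N/\varepsilon$, with additional error at most $\varepsilon$. It suffices to round the weights to multiples of $1/m$, keeping their sum.

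*Proof of Theorem 3.* Put $k=\lceil1/\varepsilon\rceil$. It is enough to achieve error $O(\varepsilon)$. By repeating the members, assume that $n=|\mathcal C|\ge2k^2$. Choose a lowest point $p_C$ in each $C\in\mathcal C$, and a triangle $\Delta$ that contains all members in its interior.

*Finitely many halfplanes.* Let $H$ be a finite set of halfplanes whose boundaries avoid the points $p_C$, and which includes the three halfplanes that define $\Delta$. Apply Theorem 2 to the points $p_C$, separating coinciding points by a perturbation that crosses no boundary line of $H$. This partitions $\mathcal C$ into $O(k^2)$ classes.

For each class, choose a point $o$ slightly below its lowest point $p_C$, on the same side of all these lines as that point. Replace each $C$ in the class by $\operatorname{conv}(C\cup\{o\})$. This affects containment in $h\in H$ only if the boundary of $h$ splits the points of the class. Hence $r(h,\mathcal C)$ changes by $O(1/k)$.

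Fix a class and take $o$ as the origin. All sets that we construct for this class will contain $o$, so only halfplanes of $H$ that contain $o$ matter. Each of these has the form
$$h_q=\{(\xi,\zeta):x\xi-y\zeta\le1\},\qquad q=(x,y).$$
Let $Q$ consist of these points $q$ and of $(0,0)$. Every original member $C$ of the class lies in $\{\zeta>0\}$. So $\operatorname{conv}(C\cup\{o\})\subseteq h_q$ if and only if
$$y\ge f_C(x):=\max_{(\xi,\zeta)\in C}\frac{x\xi-1}{\zeta}.$$
The function $f_C$ is convex, and $f_C(0)<0$.

Take an interval with the abscissae of $Q$ in its interior, and interpolate each $f_C$ linearly at these abscissae and at the two ends. Apply Lemma 1 on this interval. Only an $O(1/k)$-fraction of the resulting curves $\varphi$ have $\varphi(0)>0$. We replace those by any one of the interpolated functions.

Fix $\varphi$. For each $(x,y)\in Q$ with $y<\varphi(x)$, take a supporting line of $\varphi$ at $x$ and lower it slightly, so that it still passes strictly above $(x,y)$. As $\varphi(0)\le0$, it has the form $x'\mapsto\sigma x'-c$ with $c>0$. The point $(\sigma/c,1/c)$ lies in $h_{q'}$ exactly when $q'$ is on or above this line. Let $D_\varphi$ be the convex hull of $o$ and these points. Then, for $q\in Q$, we have $D_\varphi\subseteq h_q$ if and only if $q$ is on or above $\varphi$.

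So the polygons $D_\varphi$ approximate the class on $H$ with error $O(1/k)$. Weight the classes by their sizes and round the weights. We obtain a family of $m=O(k^{73})$ polygons with error $O(1/k)$ on $H$, where $m$ can be chosen independently of $H$. Only an $O(1/k)$-fraction of the polygons are not contained in $\Delta$, and we replace those by $\Delta$.

*All halfplanes.* Choose sets $H_1\subseteq H_2\subseteq\cdots$ as above whose union is dense among all halfplanes, and let $\mathcal D_i$ be the family constructed for $H_i$. By the Blaschke selection theorem, we may pass to a subsequence along which these $m$-tuples converge in the Hausdorff metric to a family $\mathcal D$.

Let $h$ be any halfplane. Choose $h'\in\bigcup_iH_i$ close to a slightly enlarged copy of $h$. We can ensure that the members of $\mathcal C$ and $\mathcal D$ contained in $h$ lie in the interior of $h'$, and that the other members are not contained in $h'$. Then $r(h,\mathcal C)=r(h',\mathcal C)$, and $r(h,\mathcal D)=r(h',\mathcal D_i)$ for all large $i$. Hence $\mathcal D$ has error $O(1/k)$ at $h$. ∎

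*Proof of Corollary 1.* We first achieve error $O(\varepsilon)$ on a finite set $P$ of points. Replace each $C$ by a small closed neighbourhood of $\operatorname{conv}(C\cap P)$. The new set contains the same points of $P$, and contains them in its interior.

While some point $o\in P$ lies in at least $\varepsilon|\mathcal C|$ of the remaining sets, remove these sets as a class. This produces at most $1/\varepsilon$ classes. Replacing each leftover set by the empty set causes error at most $\varepsilon$ on $P$.

In each class take $o$ as the origin. The polar $C^\circ$ of each member is compact, and $p\in C$ if and only if $C^\circ\subseteq\{y:\langle p,y\rangle\le1\}$. Apply Theorem 3 to the polars, and take the polars of the resulting sets. Weighting the classes and rounding gives $m=O(\varepsilon^{-75})$ convex sets with error $O(\varepsilon)$ on $P$, where $m$ is independent of $P$.

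Finally, the $m$-tuples of convex sets form a closed subset of the compact space $\{0,1\}^{\mathbb R^2\times[m]}$, and the error bound at any one point is a closed condition. Any finitely many of these conditions can be satisfied together, so all of them can. ∎

## 6 Open questions

Theorems 3 and 4 leave one dimension undecided. Does every family of compact convex sets in $\mathbb R^3$ have a weak $\varepsilon$-approximation whose size depends only on $\varepsilon$? We do not know this even for pairwise disjoint sets. Our planar proof relies on a one-dimensional sweep, while the construction of Section 2 needs a polytope in which every two vertices are adjacent.

What is the right exponent in Theorem 3? It is at least $4/3$. To see this, let $\mathcal C$ be a fine grid of points in the unit square, and pick one point from each member of a weak $\varepsilon$-approximation of size $m$. Comparing each halfplane with the opposite ones shows that the picked points approximate area in halfplanes with error $O(\varepsilon)$. By the discrepancy bound of Alexander (1990), this error is $\Omega(m^{-3/4})$. Do $O(\varepsilon^{-4/3})$ convex sets always suffice?

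## References

R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica* 10, 1990.

N. Alon, I. Bárány, Z. Füredi and D. J. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing* 1, 1992.

R. Browne, P. N. Kasthurirangan, J. S. B. Mitchell and V. Polishchuk. Constant-factor approximation algorithms for convex cover and hidden set in a simple polygon. *FOCS*, 2023.

B. Bukh and G. Nivasch. One-sided epsilon-approximants. In *A Journey Through Discrete Mathematics*, Springer, 2017.

O. Cheong, X. Goaoc and A. F. Holmsen. No weak ε-nets for lines and convex sets in space. arXiv:2202.02719, 2022.

N. Grelier, S. Gh. Ilchi, T. Miltzow and S. Smorodinsky. On the VC-dimension of half-spaces with respect to convex sets. *Discrete Mathematics and Theoretical Computer Science* 23, 2021. arXiv:1907.01241.

D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32, 1985.

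L. Huang, J. Li, J. M. Phillips and H. Wang. ε-kernel coresets for stochastic points. *ESA*, 2016.

M. Kojman, M. A. Perles and S. Shelah. Sets in a Euclidean space which are not a countable union of convex subsets. *Israel Journal of Mathematics* 70, 1990.

Y. Li, P. M. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences* 62, 2001.

J. Matoušek. Efficient partition trees. *Discrete & Computational Geometry* 8, 1992.

S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. *Journal of Machine Learning Research* 13, 2012.
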